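# Exponential Burn-in of Thompson Sampling for Subset Selection with MAX Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson sampling when the learner picks $M$ of $N$ Bernoulli arms in each round and sees only the largest of their rewards. For a uniform prior on a finite grid $\Theta$, Gopalan, Mannor and Mansour bounded the number of suboptimal plays by $\mathsf B+\mathsf C\log T$, and suggested that the large constant $\mathsf B$ is an artifact of their proof. We show that it is not, using their model and their prior. For $M=N-1$ there are only $N$ actions, yet with probability at least $1/2-o(1)$ the algorithm abandons the best one until round $N^{N/8}=|\Theta|^{\Omega(1)}$. This is tight up to the constant in the exponent. For every fixed $M\ge2$, the expected regret can be $T^{1-o(1)}$ at $T=\exp(N^{1/4})$. On both instances, the number of suboptimal plays becomes polynomial in $N$ if the individual rewards are observed, or if the learner treats the actions as unrelated.

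## 1 Introduction

In a complex bandit, each action involves several basic arms, and the learner may see only an aggregate of their rewards. Thompson sampling [1] is attractive here because Bayes' rule decides how an aggregate observation is shared among the arms.

Gopalan, Mannor and Mansour [2] gave a frequentist analysis of this approach. For a finite prior that charges the true parameter, they showed that with high probability the number of suboptimal plays is at most $\mathsf B+\mathsf C\log T$ for large $T$. Their main nonlinear application is subset selection with MAX feedback. The constant $\mathsf B$ in their proof is at least the reciprocal of the prior mass of the truth, which is exponential in the number of arms. Relying on experiments, they attribute its size to the proof technique.

This belief is plausible for subset selection. The prior favors no action, and any action can be turned into the best one by improving single swaps. When individual rewards are observed, a polynomial bound does hold (Proposition 3). We show that it fails under MAX feedback in two basic problems.

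**Dropping one ad:** A page has room for all but one of $N$ ads, and only the presence of a click is recorded. Thompson sampling tries each of the $N$ layouts more than $N^2$ times. With probability at least $1/2-o(1)$, it then settles on a wrong layout and ignores the best one until round $N^{N/8}$.

**Choosing a pair:** The page has two slots, or any fixed number $M\geq2$. There are polynomially many layouts, but the expected regret is nearly linear at a horizon of $\exp(N^{1/4})$.

In both cases the likelihood is correct, the posterior is exact, and the truth lies in the support of the prior. The reward gaps are inverse polynomial in $N$. Hence UCB1 [3], run on the actions as unrelated arms, makes only $\mathrm{poly}(N)\log T$ suboptimal plays in expectation. Modelling the coupling between actions can therefore make Thompson sampling exponentially worse than an algorithm that ignores it.

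**Related Work:** Exponential lower bounds for Thompson sampling are known for specially chosen action sets or model classes. Wang and Chen [4] gave a semi-bandit with two actions that requires an exponential additive constant. The closest result is that of Zhang and Combes [5]. For two disjoint actions of size $m$, they obtain linear regret up to a horizon of order $m!$, a factorial that reflects the volume of a simplex, as ours does. Their bounds come from the waiting time for a first play of the optimal action, and are exponential in the size of an action.

T. Zhang [6] built a two-action model class with regret $\Omega(|\Theta|)$; see also Liu and Li [7] on the role of the prior mass of the truth. Hamidi and Bayati [8] showed that linear Thompson sampling can fail for exponentially long. They use designed action sets that add up small biases over many coordinates.

We know of no earlier superpolynomial lower bound for Thompson sampling with independent arms and an exchangeable prior when all $M$-subsets are available. For that action set with semi-bandit feedback, the known results are positive [4, 9]. In our setting the harmful data must be generated by the algorithm itself, and the posterior does not factorize. The bias behind our second theorem is an instance of the incidental parameter problem of Neyman and Scott [10]. One step of our first proof is an escape from an unstable equilibrium, in the spirit of Pemantle [11]; we prove it directly.

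## 2 Setup and Notation

We use the model of [2, Section 4.2]. There are $N$ independent Bernoulli arms. For $\beta\in(0,1)$ and a positive integer $R$, the parameter space is
$$\Theta=\{\theta:\ \theta_i=1-\beta^{r_i},\ r_i\in\{1,\dots,R\},\ i=1,\dots,N\}.$$
The prior $\pi_0$ is uniform on $\Theta$, and the true parameter is $\theta^*\in\Theta$. The action set $\mathcal A$ consists of all $M$-subsets of the arms.

Playing $A$ yields the maximum reward in $A$, and nothing else is observed. We call the outcome $1$ a *success* and the outcome $0$ a *failure*. The failure probability is
$$p_A(\theta)=\prod_{i\in A}(1-\theta_i).$$

> **Algorithm 1: Thompson Sampling.** For $t=1,2,\dots$:
> 1. Draw $\tilde\theta_t\sim\pi_{t-1}$.
> 2. Play the set $A_t$ of its $M$ largest coordinates, breaking ties uniformly at random.
> 3. Observe the outcome and compute the posterior $\pi_t$.

Our instances $\theta^*$ have a unique optimal action $a^*$, so they meet all the assumptions of [2]. Let $\Delta$ be the gap in expected reward between $a^*$ and the second-best action. Let $\mathrm{Mis}_T=\sum_{t\le T}\mathbf 1\{A_t\ne a^*\}$. The expected regret is at least $\Delta\,\mathbb E[\mathrm{Mis}_T]$.

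The guarantee in [2] has the form
$$\mathbb P\big[\mathrm{Mis}_T\le \mathsf B+\mathsf C\log T\big]\ge1-\delta\qquad\text{for all }T\ge T^\star.\tag{1}$$
On our instances, the coefficient $\mathsf C$ stated in [2, Corollary 2] is polynomial in $N$. All asymptotic notation refers to $N\to\infty$.

## 3 Regret Lower Bounds: Overview

This section is informal. The proofs are in the appendices.

Take $M=N-1$, so that an action omits one arm. Suppose arms 1 and 2 are about equally far below the top of the grid, and all other arms are at the top. The learner soon measures the total shortfall and must decide whom to blame.

The ways of spreading an amount $u$ of blame over the $N-2$ innocent arms form a simplex, of volume proportional to $u^{N-3}$. This factor keeps the posterior away from the true value $u=0$. The learner therefore underestimates the benefit of omitting arm 1, and also the benefit of omitting arm 2.

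Playing an underestimated action improves its estimate, so it gets played again. One of the two actions takes over, and chance decides which. Suppose the action that omits arm 1 wins. To omit arm 2 instead, the algorithm must now sample a parameter that puts almost all the remaining blame on arm 2. This requires a very small $u$, an event of posterior probability $N^{-\Omega(N)}$.

For fixed $M$, the error concerns credit instead of blame. Most arms are nearly worthless. Each of them is played only a few times, so its posterior mean stays slightly above its true value. If a good arm is played with many such companions, they take a small share of the credit for its successes. More companions shrink the posterior variance of the good arm without removing this bias. Once $M$ comparable arms are found, the good arm is discarded with great confidence.

## 4 Regret Lower Bounds: Formal Results

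**Theorem 1 (Burn-in for large subsets, MAX feedback).** *Fix an integer $\rho\ge2$. Let $M=N-1$, $R=4N^\rho$ and $\beta=2^{-1/(R(N-5/4))}$. There is $\theta^*\in\Theta$ with $\Delta\sim\frac{\log2}{2}N^{-3}$ such that, with probability at least $1/2-o(1)$, Thompson sampling plays $a^*$ at most $N^{3.1}$ times in the first*
$$T_0=N^{N/8}\ \ge\ |\Theta|^{1/(9\rho)}$$
*rounds. If $\rho\ge11$, this holds for every tie-breaking rule.*

The proof is in Appendix A. Comparing the theorem with (1) at the horizon $\max(T^\star,T_0)$ gives the following.

**Corollary 1 (Size of the additive constant).** *On the instance of Theorem 1, for large $N$, every bound of the form (1) with $\delta\le1/3$ satisfies*
$$\mathsf B+\mathsf C\log\max(T^\star,T_0)\ge T_0/2.$$
*In particular, if $\mathsf C$ and $\log T^\star$ are at most $e^{O(N)}$, then $\mathsf B\ge N^{N/8}/4$.*

Since $|\mathcal A|=N$, the additive constant is superexponential in the number of actions. Over the same horizon, UCB1 makes $O(N^8\log N)$ suboptimal plays in expectation.

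### 4.1 Playing Subsets of a Fixed Size

The failure does not require large actions.

**Theorem 2 (Burn-in for small subsets, MAX feedback).** *Fix $M\ge2$. Let $R=N^5$, $\beta=2^{-1/R}$ and $T=\exp(N^{1/4})$. For large $N$ there is $\theta^*\in\Theta$ with $\Delta\asymp N^{-1/3}$ such that, with probability at least $\exp(-\log^{21}N)$, Thompson sampling plays $a^*$ at most $2\log^3N$ times in the first $T$ rounds. In particular, its expected regret at time $T$ is $T^{1-o(1)}$.*

The proof is in Appendix B. Even for pairs, it follows that $\mathsf B$, $\mathsf C$ and $\log T^\star$ in (1) cannot all be polynomial in $|\mathcal A|$, $R$, $1/\Delta$ and $1/\delta$.

### 4.2 An Upper Bound & Comparison with Full Information

The next bounds follow from standard arguments, given in Appendix C.

**Proposition 3 (Upper bounds).** *There is an absolute constant $C$ with the following property. Let $\theta^*\in\Theta$ have a unique optimal action, let $T\ge2$ and let $\delta\in(0,1)$.*

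*(a) Under MAX feedback, with probability at least $1-\delta$,*
$$\mathrm{Mis}_T\le C\big(|\Theta|/\delta+|\mathcal A|\big)\,\Delta^{-2}\log(|\Theta|T/\delta).$$

*(b) If the rewards of all $M$ chosen arms are observed, and the same prior is used, then with probability at least $1-\delta$,*
$$\mathrm{Mis}_T\le C\,(N^2R/\delta)\,\Delta^{-2}\log(NRT/\delta).$$

By (a), the burn-in $|\Theta|^{\Omega(1)}$ of Theorem 1 is optimal up to the constant in the exponent. By (b), both lower bounds are caused by aggregating the feedback.

## 5 Discussion & Future Work

The additive constant in the bound of [2] cannot be made polynomial in their MAX application. A polynomial guarantee requires a different prior, a modified algorithm, or further assumptions on the instance.

Our examples have inverse polynomial gaps and place most arms at an endpoint of the grid. They are asymptotic in $N$, so they do not conflict with good performance in small experiments. We have not optimized the exponents. We leave open the intermediate subset sizes, such as $M\approx N/3$, and whether the event in Theorem 2 can have constant probability.

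# Appendices

## A Proof of Theorem 1

**Conventions and basic tools:** Put $\lambda=\log N$ and take $N$ large. Positive constants $c,C$ may change from line to line. They depend only on $\rho$ here, and only on $M$ in Appendix B. Counts are rounded to integers, and "w.h.p." means with probability $1-o(1)$.

If $B_t\subseteq\Theta$ is determined by the first $t$ rounds, a union bound gives
$$\mathbb P\big[\exists\,t<T:\ \pi_t(B_t)\le\epsilon\ \text{ and }\ \tilde\theta_{t+1}\in B_t\big]\le T\epsilon.\tag{2}$$

Let $L_t(\theta)$ be the likelihood ratio of $\theta$ to the true parameter. Since the prior is uniform, $\pi_t(\theta)\le L_t(\theta)$.

**Lemma 1.** *For any rule of choosing actions, with probability at least $1-\delta$, all $t$ and $\theta$ satisfy*
$$L_t(\theta)\le(|\Theta|/\delta)^2e^{-V_t(\theta)},\qquad V_t(\theta)=\sum_{s\le t}\big(p_{A_s}(\theta)-p_{A_s}(\theta^*)\big)^2.$$

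*Proof.* For $p,q\in[0,1]$,
$$\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{1-(p-q)^2}\le e^{-(p-q)^2/2}.$$
Hence $L_t^{1/2}e^{V_t/2}$ is a nonnegative supermartingale started at 1. Apply the maximal inequality and a union bound over $\Theta$. ∎

**Lemma 2.** *Suppose $\beta^R\ge1/2$, and that after $t$ rounds arm $i$ has taken part in $f$ failures and $g$ successes. Given all other coordinates, the posterior weight of $z=r_i/R$ is $\beta^{Rfz}H(z)$, where $H(z)$ is nondecreasing and $H(z)/z^g$ is nonincreasing. Moreover:*

*(a) the value $z=1$ has conditional probability at least $2^{-f}/R$;*

*(b) every value has conditional probability at most $8(t+1)/R$.*

*Proof.* Each success contributes a factor $1-a\beta^{Rz}$ with $0<a\le1$. This factor is increasing, concave and nonnegative at $0$, which gives the first claim and (a).

For (b), let $\epsilon=1/(4(t+1))$. If $z\le1/2$, every grid point in $[z,z+\epsilon]$ has at least half the weight of $z$. If $z>1/2$, the same holds in $[z-\epsilon,z]$, since $(1-2\epsilon)^t\ge1/2$. Each interval contains at least $R\epsilon$ grid points. ∎

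**Lemma 3.** *Let $D_t$ be adapted, with $|D_{t+1}-D_t|\le1$ and conditional drift $d_t$. With probability $1-N^{-\omega(1)}$, for all $s\le t\le N^5$,*
$$\Big|D_t-D_s-\sum_{s\le k<t}d_k\Big|\le\lambda\sqrt{t-s}.$$
*On this event, if $\epsilon\ge0$ and $d_k\le\epsilon$ at all $k\in[s,t)$ with $D_k>0$, then*
$$D_t\le\max(D_s,1)+\epsilon(t-s)+\lambda\sqrt{t-s}.$$

*Proof.* The first claim is Azuma's inequality with a union bound. For the second, apply the first from the start of the current run of positive values, or from $s$ if that is later. ∎

### A.1 The instance and the good event

Define the *deficit* $x_i=1-r_i/R\in[0,1)$, and identify a parameter with its vector $x$. Put
$$S=\sum_i x_i,\qquad u=\sum_{j\ge3}x_j,\qquad y_i=S-x_i,\qquad\kappa=\frac{\log2}{N-5/4}.$$
*Action $i$* omits arm $i$. Its failure probability is $p(y_i)$, where $p(y)=\frac12e^{\kappa(y-1/4)}$. The algorithm omits an arm with the largest sampled deficit, or equivalently the smallest $y_i$.

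We use two instances, both with $x_j=0$ for $j\ge3$:
$$\theta^0:\ x_1=x_2=\tfrac14,\qquad\qquad\theta^*:\ x_1=\tfrac14,\quad x_2=\tfrac14+N^{-2}.$$
Under $\theta^*$, action 2 is the unique optimum and $\Delta$ is as stated. We first analyze the symmetric instance $\theta^0$. Below, $y_i^*$ is the true value of $y_i$ in the instance being run.

Let $n_i$ be the current number of plays of action $i$. Let $Z_i$ be its number of failures minus $n_ip(y_i^*)$. The log-likelihood is $\sum_i\ell_i(y_i)$, where
$$\ell_i'(y)=h(y)\big[Z_i-n_i\big(p(y)-p(y_i^*)\big)\big],\qquad h(y)=\frac{\kappa}{1-p(y)}.\tag{3}$$
On $[0,1]$ we have
$$h=2\kappa+O(N^{-2}),\qquad p'=\kappa/2+O(N^{-2}),\qquad -Cn_i/N^2\le\ell_i''\le0.$$

For a large constant $C_0$, define
$$\mathcal C_t=\Big\{x\in\Theta:\ \sum_i n_i(y_i-y_i^*)^2\le C_0N^3\lambda\Big\}.$$
Under either instance, the following hold w.h.p.

- **(E1)** $\pi_t(\mathcal C_t)\ge1-N^{-N}$ and $\tilde\theta_{t+1}\in\mathcal C_t$ for all $t<T_0$.
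- **(E2)** $|Z_i|\le\lambda\sqrt{n_i}$ whenever $n_i\le N^5$.
- **(E3)** The conclusion of Lemma 3 holds for each $n_i$, each $n_i-n_j$, and the total number of successes.

Here (E1) follows from Lemma 1 and (2), since $p'\ge c/N$ and $\log|\Theta|=O(N\lambda)$. Statement (E2) follows from Hoeffding's inequality. We work on these events, and under $\theta^0$ until Section A.6.

### A.2 Play is initially almost uniform

**Lemma 4.** *At time $t_1=N^{3.45}$, every action has $n_i=(1+o(1))N^{2.45}$.*

*Proof.* We show by induction on $t\le t_1$ that each action has probability $(1\pm N^{-0.01})/N$ in round $t+1$. By (E3), the induction hypothesis gives
$$|n_i-t/N|\le N^{-0.01}t/N+\lambda\sqrt t,\tag{4}$$
which also implies the lemma.

By symmetry of the tie-breaking rule, it suffices to find a permutation-invariant set $G$ with $\pi_t(G)\ge1-N^{-2}$ on which exchanging two coordinates changes the log-likelihood by at most $N^{-0.02}$. Exchanging $x_i$ and $x_j$ exchanges $y_i$ and $y_j$ and fixes the other $y_k$. The change is therefore at most $2\Lambda\max_kx_k$, where $\Lambda$ bounds all $|\ell_k'|$ on $[0,S]$.

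*Case $t\le N^{1.5}$.* Take $G=\{S\le N-N^{0.9}\}$. By (4), $n_i\le N^{0.76}$. On the relevant range $h\le CN^{-0.9}$, so we may take $\Lambda=CN^{-0.14}$.

The complement of $G$ has prior mass at most $e^{-cN}$, and there every action succeeds with probability at most $N^{-0.1}$. By (E3), at least $t/3-C\lambda^2$ successes have occurred. The set $\{S\le3N/4\}$ has prior mass at least $1/2$, and its points have likelihood at least $C^{-t}$. Hence
$$\pi_t(G^c)\le2e^{-cN}C^tN^{-t/30+C\lambda^2}\le N^{-2}.$$

*Case $N^{1.5}<t\le t_1$.* Since $y_i-y_i^*\ge S-2$ for all $i$, points of $\mathcal C_t$ satisfy
$$S\le\sigma:=2+\sqrt{C_0N^3\lambda/t}=o(N).$$
Take $G=\{S\le\sigma,\ \max_kx_k\le\sigma/\sqrt N\}$, and let $\Lambda$ be the maximum of the $|\ell_k'|$ on $[0,\sigma]$. By (4),
$$w:=\frac{\sigma^2\max_in_i}{N^2}\le C\Big(\frac t{N^3}+\frac{\lambda\sqrt t}{N^2}\Big)\Big(1+\frac{N^3\lambda}t\Big)\le CN^{0.45}.$$
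By (3) and (E2), $\Lambda\sigma\le C(\lambda\sqrt w+w)\le CN^{0.45}$. An exchange within $G$ thus changes the log-likelihood by at most $CN^{-0.05}$.

It remains to bound $\pi_t(G^c)$. If $\sigma\ge\sqrt N$, then $G\supseteq\mathcal C_t$ and we are done. Otherwise fix $S\le\sigma$, and consider the uniform law on all vectors in $(R^{-1}\mathbb Z_{\ge0})^N$ with sum $S$. Counting compositions gives
$$\mathbb P[Rx_1\ge k]\le\Big(\frac{RS}{RS+N-1}\Big)^k.$$
Since $R\sigma\ge N$, a proportion at most $Ne^{-\sqrt N/3}$ of these vectors has a coordinate above $\sigma/\sqrt N$. All the others belong to $\Theta$, because $\sigma/\sqrt N<1$.

For fixed $S$, the log-likelihood is within $\Lambda\sigma$ of $\sum_i\ell_i(S)$. Therefore
$$\pi_t(G^c\mid S)\le2Ne^{2\Lambda\sigma-\sqrt N/3}.$$
Together with (E1), this completes the induction. ∎

Whenever $n_j\ge N^{2.45}/2$ for all $j\ge3$, the Cauchy–Schwarz inequality shows that the average of $y_j-y_j^*$ over $j\ge3$ is $O(\sqrt\lambda N^{-0.225})$ on $\mathcal C_t$. The average of these $y_j$ is $S-u/(N-2)$, and $0\le u\le S$. So, under either instance,
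$$|S-\tfrac12|\le N^{-0.22}\qquad\text{on }\mathcal C_t.\tag{5}$$

### A.3 Plays of the actions $j\ge3$

Let $t_2$ be the first time at which $\max(n_1,n_2)\ge N^{3.01}$, and put $t_*=N^{4.1}$.

**Lemma 5.** *We have $t_2<t_*$, and $n_j\le3N^{3.01}$ for all $j\ge3$ up to time $T_0$.*

*Proof.* Suppose $t\ge t_1$ and $n_1<n_j\le2n_1$. Take $x\in\mathcal C_t$ with $x_j\ge x_1$. Exchanging $x_1$ and $x_j$ changes the log-likelihood by $\int_{y_j}^{y_1}(\ell_j'-\ell_1')\,dy$. For $t\le t_*$, (3) and (E2) give
$$(\ell_j'-\ell_1')(y)=\kappa^2\Big[\frac{n_1}4+(n_j-n_1)\Big(\frac12-y\Big)+O\Big(\frac{n_1}N+N\lambda\sqrt{n_1}\Big)\Big].$$
The error term is $o(n_1)$ by Lemma 4, and $y\le\frac12+N^{-0.22}$ by (5). So the integrand is positive.

The exchange maps samples favoring action $j$ to samples favoring action 1, without decreasing their weight. Hence $n_j-n_1$ has drift at most $N^{-N}$. By Lemma 3 and induction on time,
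$$n_j-n_1\le o(N^{2.45})+\lambda\sqrt{t_*}\le n_1\qquad\text{throughout }[t_1,t_*].$$
It follows that $t_2\le3N^{4.01}$, and that $n_j\le3N^{3.01}$ at time $t_2$.

After $t_2$, every point of $\mathcal C_t$ has $\min(y_1,y_2)\le\frac14+o(1)$. If $n_j\ge N^{3.01}$, it also has $y_j=\frac12+o(1)$. By (E1), such an action $j$ is not played again before $T_0$. ∎

### A.4 The posterior blames the innocent arms

Put $\mathcal G_t=\mathcal C_t\cap\{u>N^{-0.2}\}$.

**Lemma 6.** *Under either instance, suppose that (E1) and (E2) hold, and that*
$$\tfrac12N^{2.45}\le n_j\le3N^{3.01}\ \ (j\ge3),\qquad\max(n_1,n_2)\ge N^{3.01},\qquad\min(n_1,n_2)\le N^{3.1}.$$
*Then $\pi_t(\mathcal G_t)\ge1-2N^{-0.14N}$, and every point of $\mathcal G_t$ satisfies*
$$\bar y:=\frac{y_1+y_2}2\ge\frac14+\frac{N^{-0.2}}3.\tag{6}$$

*Proof.* Inequality (6) follows from $y_1+y_2=S+u$ and (5). For the probability bound, assume $n_1\ge n_2$; the other case is the same.

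Fix a triple $(S,x_1,u)$ with $u\le N^{-0.2}$ that is attained in $\mathcal C_t$. It determines $y_1=S-x_1$ and $y_2=x_1+u$, and
$$y_1=\tfrac14+o(1),\qquad|y_2-y_2^*|\le\sqrt{C_0N^3\lambda/n_2}.$$
Fix a grid value $u'\in[N^{-0.055},2N^{-0.055}]$. We compare the slice of parameters having the triple $(S,x_1,u)$ with the slice having $(S,x_1,u')$.

Since $S<1$ and $u'<y_1$, every composition of $Ru$ or $Ru'$ into $N-2$ parts gives a point of $\Theta$. The ratio of the sizes of the two slices is therefore
$$\prod_{i=1}^{N-3}\frac{Ru+i}{Ru'+i}\le\big(2N^{-0.145}\big)^{N-3}.$$

Between any point of the first slice and any point of the second, $\ell_1$ does not change. By (3), $\ell_2$ changes by at most
$$Cu'\Big[\frac{\lambda\sqrt{n_2}}N+\frac{n_2}{N^2}\big(|y_2-y_2^*|+u'\big)\Big]=O\big(\sqrt\lambda\,N^{0.995}\big).$$
For $j\ge3$ we have $|\ell_j'|\le CN^{1.01}$ on $[0,1]$. So $\sum_{j\ge3}\ell_j(S-x_j)$ changes by at most $CN^{1.01}(u+u')=o(N)$.

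Summing over at most $R$ values of $u$, and then over $(S,x_1)$, gives
$$\pi_t(\mathcal C_t\setminus\mathcal G_t)\le Re^{o(N)}\big(2N^{-0.145}\big)^{N-3}\le N^{-0.14N}.\qquad∎$$

### A.5 The race between actions 1 and 2

Put
$$\nu=n_1+n_2,\qquad D=n_1-n_2,\qquad W=2(Z_2-Z_1).$$
Under $\theta^0$, both actions fail with probability exactly $1/2$. Whichever is played, $W$ takes a fair $\pm1$ step independent of the past. Thus $W$, indexed by $\nu$, is a simple random walk. We extend it by independent steps if these plays ever stop.

A *line* is a set of parameters on which $x_3,\dots,x_N$ and $x_1+x_2$ are fixed. On a line $\bar y$ is constant, and $v=x_1-x_2$ ranges over a symmetric grid of spacing $2/R$. The posterior weight is proportional to $e^{\phi(v)}$, where
$$\phi(v)=\ell_1(\bar y-v/2)+\ell_2(\bar y+v/2).$$

Call a line *good* if it meets $\mathcal G_t$. When Lemma 6 applies, good lines carry posterior mass at least $1-2N^{-0.14N}$ and satisfy (6). They also have $S<1$ and $x_1+x_2\ge1/5$, because the more often omitted of the two arms has deficit $\frac14+o(1)$ on $\mathcal C_t$. So the range of $v$ covers $[-\frac15,\frac15]$, and
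$$-C\nu/N^2\le\phi''\le0,\qquad(\ell_2'-\ell_1')(y)=h(y)\Big[\frac W2+D\Big(p(y)-\frac12\Big)\Big].\tag{7}$$

**Lemma 7.** *W.h.p. there is a time at which $N^{3.02}\le\nu\le N^{3.1}$ and $|D|\ge N^{2.9}$.*

*Proof.* By Lemma 5, $\nu$ crosses this window before time $t_*$. Suppose that $|D|<N^{2.9}$ throughout the window. Then Lemma 6 applies and $n_1,n_2\ge N^{3.01}$.

On $\mathcal C_t$ we therefore have $x_1,x_2=\frac14+o(1)$ and $u=o(1)$. So only actions 1 and 2 are played in the window. On a good line, the action is 1 if $v>0$, is 2 if $v<0$, and is a fair choice between them if $v=0$.

*The drift of $D$.* The function $h(y)(p(y)-\frac12)=\kappa\big(\frac1{2(1-p(y))}-1\big)$ is convex. It is positive at $\bar y$ by (6), and is $O(N^{-2})$ on $[0,1]$. Its integral over $[\bar y-v/2,\bar y+v/2]$ thus lies in $[0,Cv/N^2]$. If $W\ge N^{0.6}$ and $D\ge-N^{1.58}$, then (7) gives, for $v>0$,
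$$\phi(v)-\phi(-v)=\int_{\bar y-v/2}^{\bar y+v/2}(\ell_2'-\ell_1')\,dy\ \ge\ \frac{cvW}N.$$

Let $v_1=c_1N/\sqrt\nu$ with $c_1$ small, and choose a multiple $s$ of $2/R$ in $[2v_1,3v_1]$. For $|v|<v_1$, the curvature bound in (7) gives
$$e^{\phi(v+s)}+e^{\phi(v-s)}\ge2e^{\phi(v)-C\nu s^2/N^2}\ge e^{\phi(v)}.$$
The points $v\pm s$ are all distinct and lie outside $(-v_1,v_1)$. Hence $|v|\ge v_1$ has conditional probability at least $1/2$.

On a good line, the drift of $D$ is the mean of $\tanh\frac12\big(\phi(|v|)-\phi(-|v|)\big)$. The other lines have negligible mass, so
$$\text{the drift of }D\text{ is at least }c\min(1,W/\sqrt\nu)\quad\text{if }W\ge N^{0.6}\text{ and }D\ge-N^{1.58}.\tag{8}$$
The mirror statement holds with both signs reversed.

*Excursions of $W$.* The following hold w.h.p. for the excursions of $W$ from zero.

1. The window contains at least $N^{1.52}$ complete excursions. This is because the number of zeros in $n$ steps is of order $\sqrt n$ in probability.
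2. No excursion in the window spends more than $N^{1.5}$ steps in $\{|W|<N^{0.6}\}$. From that set, the walk hits zero within $N^{1.2}$ steps with probability at least $c$. So each excursion violates the claim with probability at most $e^{-cN^{0.3}}$.
3. Among the first $N^{1.52}$ excursions starting after step $N^{3.02}$, one has the sign of $D$ at its start and spends at least $N^3$ steps in $\{|W|\ge N^{1.5}\}$. Here $D=0$ counts as positive.

To see the third claim, condition on the past at the start of an excursion. The sign is right with probability $1/2$. The excursion reaches height $2N^{1.5}$ with probability of order $N^{-1.5}$. It then stays above $N^{1.5}$ for $N^3$ steps with probability at least $c$. So all trials fail with probability at most $e^{-cN^{0.02}}$.

Take the excursion from the third claim, and suppose it is positive. As long as $D\ge-N^{1.58}$, the drift is nonnegative in all but $N^{1.5}$ of its rounds, and it is always at least $-1$. By (E3) and induction,
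$$D\ge-N^{1.5}-\lambda N^{1.55}>-N^{1.58}$$
throughout the excursion. In at least $N^3$ of its rounds, (8) gives drift at least $cN^{-0.05}$. At its end we therefore have $D\ge cN^{2.95}-N^{1.58}>N^{2.9}$, a contradiction. A negative excursion is handled symmetrically. ∎

**Lemma 8.** *W.h.p., the action that is behind at the first time described in Lemma 7 is not played again up to time $t_*$.*

*Proof.* Suppose $D\ge N^{2.9}$. As long as action 2 is not played, Lemma 6 applies and $\nu\le D+N^{3.1}\le2N^{0.2}D$. In particular $D\ge N^{1.35}\sqrt\nu/2$. On a good line, (6), (7) and (E2) give
$$\phi'(0)\ge\frac cN\big(DN^{-1.2}-C\lambda\sqrt\nu\big)\ge cN^{0.15}\,\frac{\sqrt\nu}N.$$

Choose a grid point $v_0\asymp N^{1.1}/\sqrt\nu$, which is possible because $N^{3.02}\le\nu\le N^{4.1}$. By (7),
$$\phi(v_0)-\phi(0)\ge cN^{0.25}-CN^{0.2}.$$
Concavity gives $\phi(v)\le\phi(0)$ for $v\le0$. Hence $v\le0$ has conditional probability at most $Re^{-cN^{0.25}}$. Action 2 requires $v\le0$, so (2) finishes the proof. ∎

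### A.6 Abandoning the optimal action

Let $F$ be the event that, at time $t_*$,
$$n_1\ge N^4,\qquad n_2\le N^{3.1},\qquad\tfrac12N^{2.45}\le n_j\le3N^{3.01}\quad(j\ge3).$$
Lemmas 4–8 show that under $\theta^0$, w.h.p., either $F$ or its mirror image occurs. By symmetry, $\mathbb P_{\theta^0}[F]=\frac12-o(1)$.

The failure probabilities under $\theta^0$ and $\theta^*$ are all close to $1/2$ and differ by $O(N^{-3})$. The KL divergence between the laws of the first $t_*$ rounds is thus $O(t_*N^{-6})=o(1)$. Pinsker's inequality gives $\mathbb P_{\theta^*}[F]=\frac12-o(1)$.

Now work under $\theta^*$, on $F$, (E1) and (E2). The last paragraph of the proof of Lemma 5 shows that $n_j\le3N^{3.01}$ persists for $j\ge3$. So Lemma 6 applies until action 2 is played again.

Since $n_1\ge N^4$, every point of $\mathcal C_t$ has $y_1\le\frac14+O(\sqrt{\lambda/N})$. By (6), every point of $\mathcal G_t$ then has $y_2>y_1$. Playing action 2 therefore requires a sample outside $\mathcal G_t$. By (2), the probability that this happens between rounds $t_*$ and $T_0$ is at most
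$$2N^{N/8}N^{-0.14N}=o(1).$$
This proves the theorem for uniform tie-breaking.

Finally, by Lemma 2(b), the probability that some sample up to time $t_*$ has two equal coordinates is $O(N^2t_*^2/R)$. This is $o(1)$ when $\rho\ge11$. In that case, changing the tie-breaking rule changes $\mathbb P_{\theta^*}[F]$ by $o(1)$. The argument after time $t_*$ does not use the rule. ∎

## B Proof of Theorem 2

Write $z_i=r_i/R$, so that $p_A=2^{-\sum_{i\in A}z_i}$. Let $f_i$ be the number of failures in which arm $i$ has taken part. Fix a grid value $\gamma\in[N^{-1/3},2N^{-1/3}]$, and define $\theta^*$ by
$$z_1^*=\dots=z_M^*=1,\qquad z_{M+1}^*=1-\gamma,\qquad z_j^*=1/R\quad(j>M+1).$$
Then $a^*=\{1,\dots,M\}$ and $\Delta\asymp N^{-1/3}$. Call the arms $j>M+1$ *weak*, and put $J=\{2,\dots,M+1\}$.

Let $n_0=\lambda^3$ and $K=N^{0.9}$. We define an auxiliary law $\mathbb Q$ on histories by four phases.

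- **Phase I** lasts $Nn_0/M$ rounds. Thompson sampling chooses the actions, and every outcome is set to failure.
- **Phase II** lasts $K$ rounds. Its first $\lambda^4$ actions are prescribed: each consists of arm 1 and $M-1$ weak arms, with no weak arm used twice. Thompson sampling chooses the rest.
- **Phase III** lasts $\lambda^{10}$ rounds, with prescribed action $J$.
- **Phase IV** runs Thompson sampling until time $T$.

After Phase I, outcomes follow $\theta^*$. The posterior is updated by Bayes' rule throughout. We show that under $\mathbb Q$, w.h.p., $a^*$ is never played after Phase I. We then compare $\mathbb Q$ with the true law.

### B.1 Phases I and II

In Phase I the posterior is proportional to $\prod_i2^{-f_iz_i}$. If $f_i>f_j$, exchanging $z_i$ and $z_j$ shows that playing $i$ without $j$ is no more likely than playing $j$ without $i$.

Apply Lemma 3 to $f_i-f_j$ along the rounds in which exactly one of the two arms is played. W.h.p., all pairs satisfy $|f_i-f_j|\le1+\lambda\sqrt{f_i+f_j}$. The final average count is $n_0$, so at the end of Phase I,
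$$f_i=(1+o(1))n_0\qquad\text{for all }i.\tag{9}$$

**Lemma 9.** *W.h.p., every action in Phase II consists of arm 1 and weak arms, and no weak arm is used more than 30 times in this phase. For every $k\le K$, the first $k$ rounds of the phase contain $k/2\pm(\lambda\sqrt k+1)$ failures.*

*Proof.* Such actions fail with probability $\frac12-O(1/R)$. So, by Hoeffding's inequality, the last claim holds w.h.p. for as long as the first does. Suppose all claims hold for the first $k\ge\lambda^4$ rounds of the phase.

By Lemma 2, each $z_j$ with $j\ne1$ is stochastically dominated by the grid law proportional to $z^{30}2^{-f_jz}$, where $f_j=(1+o(1))n_0$. With $\tau=0.98(\log_2N)/n_0$, this gives
$$\pi_t(z_j>\tau)\le N^{-0.97},\qquad\pi_t(z_j>1/\lambda)\le N^{-10}.\tag{10}$$

At least $N/2$ weak arms are unused in Phase II. They are independent under $\pi_t$, and each exceeds $\tau$ with probability at least $N^{-0.99}$. Fewer than $M$ of them do so with probability at most $e^{-cN^{0.01}}$. Hence any given arm $j\ne1$ is played next with probability at most $2N^{-0.97}$.

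Now take a parameter with $z_1\le1/2$ and all other $z_j\le1/\lambda$. With $q=2^{-z_1}$ we have $q(1-q)<0.208$. So its Phase II likelihood is at most $0.21^{(1/2-o(1))k}$.

Replacing $z_1$ by 1 makes this likelihood at least $(\frac12-o(1))^k$, and loses a factor at most $4^{n_0}$ from Phase I. These parameters thus have total posterior mass at most $R\,4^{n_0}e^{-c\lambda^4}$. Together with (10), this shows that arm 1 is played next except with probability $O(N^{-9})$.

A weak arm used 31 times has been chosen in at least 30 unprescribed rounds. The probability that either of the first two claims ever fails is therefore at most
$$o(1)+O(KN^{-0.97})+N\,(2KN^{-0.97})^{30}=o(1).\qquad∎$$

We work on the events of (9) and Lemma 9 from now on.

### B.2 Arm 1 is underestimated

**Lemma 10.** *There is $c_1>0$ with the following property. Let $n_0\le n\le N^{0.3}$. Suppose Phase II has ended, arm 1 has not been played since, and $f_j\le n$ for all weak arms. Then*
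$$\pi_t(z_1>1-c_1/n)\le e^{-cK/n^2}.$$

*Proof.* For real $z\in[\frac12,1]$, let $G(z)$ be the likelihood at $z_1=z$, summed over the other coordinates. Let $\mathbb E_z$ denote expectation under the corresponding conditional posterior, and put $q=2^{-z}$.

For a successful round $s$ of Phase II, let $b_s$ be the product of $2^{-z_j}$ over its weak arms. Differentiating gives
$$\frac{(\log G)'(z)}{\log2}=-f_1+\sum_s\mathbb E_z\Big[\frac{qb_s}{1-qb_s}\Big]\le-f_1+\frac q{1-q}\sum_s\mathbb E_z[b_s].$$

The factorization in Lemma 2 also holds for real $z_1$. It shows that each weak $z_j$ stochastically dominates the grid law proportional to $2^{-nz_j}$. Since $M\ge2$, each $b_s$ has at least one factor, so $\mathbb E_z[b_s]\le1-c_2/n$ for a constant $c_2>0$.

By Lemma 9, the number of successes is at most $K/2+o(K/n)$, and $f_1\ge K/2-o(K/n)$. For $z\ge1-3c_1/n$ we have $q/(1-q)\le1+Cc_1/n$. Taking $c_1$ small gives
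$$(\log G)'(z)\le-cK/n\qquad\text{on }[1-3c_1/n,\,1].$$

Shift every grid value $z_1>1-c_1/n$ down by a fixed grid distance in $[c_1/n,2c_1/n]$. This map is injective and multiplies the posterior weight by at least $e^{cK/n^2}$. ∎

### B.3 Phase IV

*Rounds up to $N^2$.* Take $n=2n_0$. Suppose only $J$ has been played since Phase II, say $k\ge\lambda^{10}$ times. W.h.p., for all such $k\le N^2$, its empirical failure frequency is within $\lambda/\sqrt k=o(1/n)$ of $p_J(\theta^*)$.

Under $\pi_t$, the coordinates in $J$ are independent of the others. If $\min_{i\in J}z_i\le1-c_1/n$, then $p_J-p_J(\theta^*)\ge c/n$. The likelihood of the $k$ rounds is then at most $e^{-ck/n^2}$ times its value at the truth. Including the Phase I factors,
$$\pi_t\Big(\min_{i\in J}z_i\le1-c_1/n\Big)\le R^M2^{Mn}e^{-c\lambda^4}\le N^{-9}.$$

Lemma 10 controls $z_1$, and (10) still controls the weak arms. So $J$ is played next except with probability $O(N^{-9})$. W.h.p., it is the only action played in Phase IV up to round $N^2$.

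*Later rounds.* Take $n=N^{0.3}$, and note that $\gamma=o(1/n)$. Apply Lemma 1, with $\delta=1/N$, to the rounds after Phase I. Phase I contributes a factor at most $e^{C\lambda^3}$ to any likelihood ratio. Since $J$ has been played at least $N^2/2$ times, w.h.p. all $t\ge N^2$ satisfy
$$\pi_t\Big(\min_{i\in J}z_i\le1-c_1/n\Big)\le e^{CN\lambda-cN^2/n^2}\le e^{-N}.\tag{11}$$

We show that two properties persist: arm 1 is not played, and every weak arm has $f_j\le n$. While they hold, Lemma 10 and (11) rank arm 1 strictly below all of $J$, except with probability $e^{-cN^{0.3}}$ per round. It remains to show that a weak arm with $f_j=n$ is not played again.

Such an arm has taken part in at least $n/2$ rounds of Phase IV. Consider one of these rounds, and let $g$ be the number of members of $J$ in its action. Its true failure probability is $p^*=(1+o(1))2^{-g}$. At every parameter with
$$\min_{i\in J}z_i>1-c_1/n\qquad\text{and}\qquad z_j\ge0.9,\tag{12}$$
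the failure probability is at most $\bar p=0.6\cdot2^{-g}$.

On (12), this round contributes at most $\xi\log2$ to the derivative of the log-likelihood in $z_j$. Here $\xi=-1$ for a failure and $\xi=\bar p/(1-\bar p)\le3/2$ for a success. Given the past and the action,
$$\mathbb E[\xi]=\frac{\bar p-p^*}{1-\bar p}\le-c.$$

Apply Azuma's inequality along the plays of arm $j$. W.h.p., for all weak $j$ and all $k\ge n/2$, the first $k$ such terms sum to at most $-ck$. Earlier phases contribute at most a constant, since they contain at most 30 successes of arm $j$. So the derivative is at most $-cn$ throughout (12).

Shifting $z_j$ down by a grid distance close to $0.05$ now gives
$$\pi_t\Big(z_j>0.99,\ \min_{i\in J}z_i>1-c_1/n\Big)\le e^{-cn}.$$
Playing $j$ requires $z_j\ge\min_{i\in J}z_i$. With (11), this has probability at most $e^{-cn}$.

The two properties therefore fail before time $T$ with probability at most
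$$o(1)+CNT\,e^{-cN^{0.3}}=o(1).$$

### B.4 Returning to the true law

Let $F$ be the set of action–outcome histories that satisfy (9) and Lemma 9, and in which arm 1 is not played after Phase II. We have shown that $\mathbb Q[F]=1-o(1)$. On $F$, the action $a^*$ can occur only in Phase I, and hence at most $2n_0$ times.

For a history in $F$, the ratio $\mathbb P_{\theta^*}/\mathbb Q$ has two factors. The first is the true probability of the Phase I outcomes given the actions. By (9), it is at least $e^{-C\lambda^3}$. The second is the product, over the prescribed rounds, of the probabilities that Thompson sampling chooses the prescribed action.

In a prescribed round, $t\le N^2$ and each prescribed arm has $f_i\le2\lambda^{10}$. By successive applications of Lemma 2(a), all $M$ prescribed coordinates equal 1 with probability at least $e^{-C\lambda^{10}}$. Given this, Lemma 2(b) shows that all other coordinates are below 1 with probability at least $1/2$.

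There are at most $2\lambda^{10}$ prescribed rounds, so
$$\mathbb P_{\theta^*}[F]\ge e^{-C\lambda^{20}}\,\mathbb Q[F]\ge e^{-\lambda^{21}}.$$
The expected regret is at least $\Delta e^{-\lambda^{21}}(T-2n_0)=T^{1-o(1)}$. ∎

## C Proof of Proposition 3

(a) Let $k=C\Delta^{-2}\log(|\Theta|T/\delta)$, and call an action *known* once it has been played $k$ times. By Lemma 1 and (2), with probability at least $1-\delta/2$, every sample up to time $T$ evaluates every known action to within $\Delta/3$.

The process $1/\pi_t(\theta^*)=\sum_\theta L_t(\theta)$ is a martingale started at $|\Theta|$. So, with probability at least $1-\delta/4$,
$$\pi_t(\theta^*)\ge\alpha:=\frac{\delta}{4|\Theta|}\qquad\text{for all }t.$$
By a Chernoff bound, $a^*$ then becomes known within $O(k/\alpha)$ rounds, except with probability $\delta/4$. Afterwards no known suboptimal action is played, which leaves at most $k|\mathcal A|$ further mistakes.

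(b) The posterior is now a product over arms. Also, $\Delta$ is at most the difference between the $M$-th and $(M+1)$-th largest means. Apply the two martingale bounds to each arm separately, with
$$k=C\Delta^{-2}\log(NRT/\delta),\qquad\alpha=\frac{\delta}{4NR},$$
and call an arm known after $k$ observations. With probability at least $1-3\delta/4$, every sample of a known arm up to time $T$ is within $\Delta/3$ of its mean, and each arm's true value always has posterior probability at least $\alpha$.

At most $Nk$ rounds involve an unknown arm. Suppose some $i\in a^*$ is unknown. With probability at least $\alpha$, its sample equals its true value. In that case either $i$ is played, or some arm outside $a^*$ with a sample at least as large is played. Such an arm cannot be known, so in both cases the round involves an unknown arm.

By a Chernoff bound, the number of rounds up to $T$ in which some arm of $a^*$ is unknown is $O(Nk/\alpha)$, except with probability $\delta/4$. Once all arms of $a^*$ are known, every mistake involves an unknown arm. This adds at most $Nk$ mistakes. ∎
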